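# Causes for Query Answers under Inclusion Dependencies: No Dichotomy over Endogenous Databases, unless P = NP

Claude

*Autonomous unpublished manuscript*

**Abstract.** A tuple is a cause for a query answer when the answer depends on it once some other tuples have been deleted. Salimi and Bertossi extended this notion to databases with integrity constraints, and found that inclusion dependencies can make causes NP-complete to recognize. In this work we study which other data complexities occur when all tuples are endogenous. For every polynomial-time relation $R$, we construct a self-join-free, constant-free conjunctive query and a set of inclusion dependencies whose causality problem is polynomial-time Turing equivalent to deciding whether a string has an $R$-witness accepted by a given circuit. In particular, one fixed causality problem is equivalent to integer factorization. If P ≠ NP, another one is neither tractable nor NP-hard, and it is undecidable whether a query and a set of inclusion dependencies have a tractable causality problem.

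## 1 Introduction

To explain an outcome is often to say what would have had to be different for it not to occur. In a database, the outcomes are query answers, and the differences are changes to the stored tuples. Such explanations are useful only if they can be computed, so one would like to know for which queries and schemas this can be done efficiently.

*Query-answer causality* (QA-causality) was defined by Meliou et al. [15], following Halpern and Pearl [9]. For conjunctive queries and their unions, causes can be found in polynomial time [15, 16]. Several harder problems around causality have *dichotomies* for conjunctive queries without self-joins: each query is either tractable or NP-hard, and its syntax tells which. This holds for causal responsibility [15, 8] and for delete-propagation [11], also in the presence of functional dependencies [8, 10].

In [17], Salimi and Bertossi defined QA-causality under integrity constraints, by requiring the counterfactual databases to be consistent. They observed that denial constraints leave the causes unchanged, whereas with inclusion dependencies (INDs) deciding causality can be NP-complete (see also [4, 3]). This leaves the problem of classifying the combinations of a query and a set of INDs into tractable and NP-complete ones.

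In this work we show that no such classification exists, unless P = NP. We use the default setting of [17], in which every tuple is *endogenous*, i.e. may be deleted. Our main result is that causality under INDs realizes, up to polynomial-time equivalence, the problem of finding a witness with a prescribed property for any polynomial-time relation. This gives a causality problem that is equivalent to factoring. If P ≠ NP, it also gives NP-intermediate causality problems, and the undecidability of tractability. The queries are connected, and have no self-joins, constants, built-ins or unions. The constraints are ordinary INDs, with no keys.

Results of this kind, which rest on Ladner's method [12], are known for some fragments of existential second-order logic [6], and for ontology-mediated queries with functional roles [14] or closed predicates [13]. Obstacles to a dichotomy for consistent query answering were identified in [7]. From [6, 14, 13] we take the general plan: well-formed inputs encode a computation, and ill-formed inputs are made easy. Those formalisms recognize ill-formed inputs by means of negation, inequality, unguarded recursion, functionality or closed predicates. We have none of these. Our main step is to show that any input that offers a real choice between two values must also contain, below the value that is not chosen, the tuples needed to expose its own defects.

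## 2 Preliminaries

A schema is a finite set of predicates, possibly nullary. An instance is a finite set of ground atoms, called *tuples*. A *Boolean conjunctive query* (BCQ) $\mathcal Q$ is an existentially closed conjunction of atoms, without built-ins; we omit its quantifiers. A *match* of $\mathcal Q$ in $D$ is an assignment $\mu$ to its variables such that the resulting set of tuples, $\mu(\mathcal Q)$, is contained in $D$. We call a BCQ *simple* if it is connected, has no constants, uses no predicate twice, and repeats no variable within an atom.

An *inclusion dependency* is a sentence $\forall \bar x\,(A(\bar x)\to\exists \bar y\,B(\bar z))$, where $\bar z$ consists of variables from $\bar x$ and $\bar y$, and neither atom repeats a variable. It is *full* if $\bar y$ is empty, and *existential* otherwise. We omit universal quantifiers, and write $A\subseteq B$ for $A(\bar x)\to B(\bar x)$. Sets of INDs are finite.

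The instances that satisfy a set $\Sigma$ of INDs are closed under union. So every $D$ has a greatest subinstance $\max_\Sigma(D)$ that satisfies $\Sigma$. It is obtained in polynomial time by repeatedly deleting violating tuples (cf. [5]).

All complexity results refer to data complexity. We write $\le_m$ and $\le_T$ for polynomial-time many-one and Turing reducibility.

## 3 QA-Causality under INDs and its Decision Problem

*Throughout this work, all tuples are endogenous.*

**Definition 1.** [17] Let $\mathcal Q$ be a BCQ and $D\models\Sigma$. A tuple $\tau\in D$ is an *actual cause for $\mathcal Q$ under $\Sigma$* if there is $S\subseteq D\smallsetminus\{\tau\}$ with

$$S\models\Sigma,\qquad S\cup\{\tau\}\models\Sigma,\qquad S\not\models\mathcal Q,\qquad S\cup\{\tau\}\models\mathcal Q.$$

We call $S$ a *context* for $\tau$. Its complement in $D\smallsetminus\{\tau\}$ is the contingency set of [17]. The *causality decision problem* is

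$$\mathcal{CDP}(\mathcal Q,\Sigma):=\{(D,\tau)\mid D\models\Sigma,\text{ and }\tau\in D\text{ is an actual cause for }\mathcal Q\text{ under }\Sigma\}.\quad\blacksquare$$

This problem is always in NP, since a context can be guessed and checked.

**Example 1.** Let $\mathcal Q$ be $A(x)\wedge B(x)$, and $D=\{A(1),B(1),B'(1)\}$. Without constraints, both $A(1)$ and $B(1)$ are causes. Under $B\subseteq B'$ and $B'\subseteq B$, only $A(1)$ is. Indeed, deleting a single $B$-tuple from a consistent instance always makes it inconsistent. We say that $B'$ is a *twin* of $B$. ■

We will compare causality with the following family of problems.

**Definition 2.** Let $R\subseteq\{0,1\}^*\times\{0,1\}^*$ be decidable in polynomial time. The *constrained witness problem* $\mathcal{CWP}(R)$ consists of the pairs $(w,C)$, where $C$ is a Boolean circuit with some number $n$ of inputs, such that $R(w,\beta)$ and $C(\beta)=1$ for some $\beta\in\{0,1\}^n$. ■

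If $R$ is always true, this is circuit satisfiability. If every $w$ has exactly one witness $\beta$, of polynomial length, it is equivalent to computing that witness.

**Theorem 1.** For every polynomial-time decidable $R$, there are a simple BCQ $\mathcal Q$ and a set $\Sigma$ of INDs such that, with all tuples endogenous,

$$\mathcal{CWP}(R)\ \le_m\ \mathcal{CDP}(\mathcal Q,\Sigma)\ \le_T\ \mathcal{CWP}(R).$$

Moreover, $\mathcal Q$ and $\Sigma$ can be computed from a polynomial-time machine that decides $R$. ■

The theorem is the composition of Propositions 1, 2 and 3, which are proved in the next three sections. All their constructions are effective.

## 4 Causality and Query Separation

We first show that causality can express the problem of keeping one query true while making another one false.

**Definition 3.** A *specification* is a quadruple $\mathcal T=(\Sigma_0,G,\mathcal P,\mathcal N)$, where $\Sigma_0$ is a set of INDs, $G$ is an instance, and $\mathcal P,\mathcal N$ are BCQs. Constants and self-joins are allowed, but no atom of $G$, $\mathcal P$ or $\mathcal N$ repeats a term. A subinstance $F\subseteq E$ is *admissible* if $G\subseteq F$, $F\models\Sigma_0$ and $F\models\mathcal P$. The *separation problem* is

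$$\mathcal{SEP}(\mathcal T):=\{E\mid E\models\Sigma_0,\text{ and some admissible }F\subseteq E\text{ has }F\not\models\mathcal N\}.\quad\blacksquare$$

**Proposition 1.** For every specification $\mathcal T$, there are a simple BCQ $\mathcal Q$ and a set $\Sigma$ of INDs with $\mathcal{SEP}(\mathcal T)\le_m\mathcal{CDP}(\mathcal Q,\Sigma)\le_T\mathcal{SEP}(\mathcal T)$.

**Proof:** Assume that $\mathcal P$ and $\mathcal N$ share no variables. Let $\bar c=(c_1,\dots,c_k)$, with $k\geq2$, be distinct constants that include all those of $\mathcal T$. Let $\bar p=(p_1,\dots,p_k)$, $z$ and $r$ be new variables.

Give each predicate of $\mathcal T$ an additional first attribute, its *tag*. For an atom $\alpha$, let $\alpha[z]$ be obtained by adding the tag $z$ and replacing $\bar c$ with $\bar p$. For each atom $\alpha$ of $\mathcal P$ and each atom $\alpha$ of $\mathcal N$, with predicate $A$, introduce a separate new predicate $A_\alpha$. Let $\alpha^\circ[z]$ be $\alpha[z]$ with $A_\alpha$ in place of $A$. With three more new predicates $T,L,B$, define

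$$\mathcal Q:\quad T(z,\bar p)\wedge L(z,\bar p)\wedge\bigwedge_{\alpha\in\mathcal N}\alpha^\circ[z]\ \wedge\ B(r,\bar p)\wedge\bigwedge_{\alpha\in\mathcal P}\alpha^\circ[r].$$

This query is simple. The set $\Sigma$ contains:

1. The INDs of $\Sigma_0$, with the same tag variable on both sides.
2. $B\subseteq T$, $B\subseteq L$, and $B(r,\bar p)\to g[r]$ for each $g\in G$.
3. $L(z,\bar p)\to T(z,\pi\bar p)$, for each transposition $\pi$ of two positions of $\bar p$.
4. $A\subseteq A_\alpha$ for each atom $\alpha$ of $\mathcal P$ or $\mathcal N$, and also $A_\alpha\subseteq A$ when $\alpha$ is an atom of $\mathcal P$.
5. $X\subseteq X'$ and $X'\subseteq X$, with a new twin $X'$, for each predicate $X\neq T$ of $\mathcal Q$.

For an instance $D$ and a value $e$, let $D_e$ consist of the tuples of $D$ over the predicates of $\mathcal T$ that have tag $e$, with the tag removed.

*Claim.* Let $D\models\Sigma$ and $\tau\in D$. Then $\tau$ is a cause iff $\tau=T(e_0,\bar d)$, where the entries of $\bar d$ are distinct, and:

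- (i) $L(z,\bar p)\wedge\bigwedge_{\alpha\in\mathcal N}\alpha^\circ[z]$ has a match in $D$ with $z=e_0$ and $\bar p=\bar d$;
- (ii) for some $e\neq e_0$, we have $B(e,\bar d)\in D$ and $D_e\in\mathcal{SEP}(\mathcal T)$, with $\bar d$ in the role of $\bar c$.

Suppose $S$ is a context for $\tau$. Some match of $\mathcal Q$ in $S\cup\{\tau\}$ uses $\tau$. By item 5 and the argument of Example 1, $\tau$ is a $T$-tuple, say $T(e_0,\bar d)$. The other tuples of the match lie in $S$, which gives (i). They include $L(e_0,\bar d)$ and some $B(e,\bar d)$. Since $\tau\notin S$, item 3 shows that the entries of $\bar d$ are distinct, and item 2 shows that $e\ne e_0$. By items 1, 2 and 4, $S_e$ is admissible. If $S_e\models\mathcal N$, then items 2 and 4 give a match of $\mathcal Q$ in $S$ with $z=r=e$. So $S_e\not\models\mathcal N$, and (ii) holds.

Conversely, assume (i) and (ii), and let $F\subseteq D_e$ be admissible with $F\not\models\mathcal N$. Take the tuples of $F$ with tag $e$, the tuple $B(e,\bar d)$, and the tuples of the match in (i). Let $S$ be their closure under the full INDs 2–5. Then $S\subseteq D$. The closure adds no tuples over the predicates of $\mathcal T$, so $S\models\Sigma$. The $T$-tuples of $S$ are $T(e,\bar d)$ and those of the forms $T(e,\pi\bar d)$ and $T(e_0,\pi\bar d)$. Hence $\tau\notin S$. No IND has $T$ on its left, so $S\cup\{\tau\}\models\Sigma$. Also $S\cup\{\tau\}\models\mathcal Q$, by (i) and $F\models\mathcal P$.

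A match of $\mathcal Q$ in $S$ would have to use the only $B$-tuple. It would therefore have $\bar p=\bar d$, and then $z=e$. The $A_\alpha$-tuples of $S$ with tag $e$ are copies of tuples of $F$, so this would give $F\models\mathcal N$. Thus $S$ is a context, and the claim is proved.

The claim gives the Turing reduction, after renaming $\bar d$ to $\bar c$ by a permutation of the domain.

For the other reduction, take $E$ with $G\subseteq E$ and $E\models\Sigma_0$; all other inputs are negative. Choose $e\neq e_0$. Take $E$ with tag $e$, the tuples $B(e,\bar c)$, $L(e_0,\bar c)$ and $\tau:=T(e_0,\bar c)$, and any instantiation of $\bigwedge_{\alpha\in\mathcal N}\alpha^\circ[z]$ with $z=e_0$ and $\bar p=\bar c$. Let $D$ be their closure under items 2–5. Then $D\models\Sigma$, $D_e=E$, and $D$ has only one $B$-tuple. By the claim, $\tau$ is a cause iff $E\in\mathcal{SEP}(\mathcal T)$. ■

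## 5 Witnesses and Tilings

Fix $R$. We encode $\mathcal{CWP}(R)$ by the usual computation tableaux, in a form that tolerates cyclic coordinates and restrictions on the individual cells.

Let $M$ be a deterministic one-tape machine for tapes $\vdash s\dashv\dashv\dashv\cdots$, where $s$ is a word over $\{0,1,\#,\square,\dot0,\dot1\}$. It starts on $\vdash$ in state $q_0$. It never changes an endmarker, and never moves left of $\vdash$ or right of the first $\dashv$. Once it accepts or rejects, its configuration no longer changes.

The machine checks that $s=w\#C\#\dot\beta\,\square^m$, where $w$ is a binary word, $C$ is the binary code of a circuit, and $\dot\beta$ is an input $\beta$ for $C$ written with dotted bits. It then checks that $R(w,\beta)$ and $C(\beta)=1$. It rejects if a check fails or if it runs out of space, and accepts otherwise. For a suitable $m$, polynomial in $|w|+|C|$, it does not run out of space, and it halts in polynomial time.

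Let $\Theta$ be the set of possible cell contents, i.e. symbols with or without a state. Let $\delta:\Theta^3\to\Theta$ give the next content of a cell from its present content and those of its two neighbors. The sets of *column labels*, *row labels* and *tiles* are

$$\Lambda=\{\vdash,\dashv,0,1,\#,\square,?\},\qquad\Omega=\{\mathsf{first},\mathsf{mid},\mathsf{last}\},\qquad\Delta=\Lambda\times\Omega\times\Theta^3.$$

Put $\mathit{Init}(?)=\{\dot0,\dot1\}$, $\mathit{Init}(\vdash)=\{(q_0,\vdash)\}$, and $\mathit{Init}(a)=\{a\}$ for the other $a\in\Lambda$.

Consider $(a,b,u,u',u'')\in\Lambda\times\Omega\times\Delta^3$, where $u'$ and $u''$ stand for the right and upper neighbors of $u$. Let $(s_-,s_0,s_+)$ be the triple of $u$; we call $s_0$ its *center*. The quintuple is *legal* if:

- (L1) The labels of $u$ are $a$ and $b$. The column label of $u'$ is not $\vdash$, and it is $\dashv$ if $a$ is $\dashv$. The row label of $u''$ is not $\mathsf{first}$.
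- (L2) The triple of $u'$ begins with $s_0,s_+$. If $a$ is $\vdash$, then $s_-=\square$.
- (L3) If $b=\mathsf{first}$, then $s_0\in\mathit{Init}(a)$.
- (L4) The center of $u''$ is $\delta(s_-,s_0,s_+)$. If $b=\mathsf{last}$, then $s_0$ carries no state other than the accepting one.

**Definition 4.** A *frame* consists of:

- finite sets $X$ and $Y$, with initial elements $x_0,y_0$ and successor maps $x\mapsto x^+$ and $y\mapsto y^+$, such that every element is reached from the initial one;
- labelings $a:X\to\Lambda$ and $b:Y\to\Omega$, in which $\vdash$, $\dashv$, $\mathsf{first}$ and $\mathsf{last}$ all occur;
- a set $\mathit{List}(x,y)\subseteq\Delta$ for each $(x,y)\in X\times Y$.

The frame is *unrestricted* if all its lists are $\Delta$. A *tiling* chooses $\theta(x,y)\in\mathit{List}(x,y)$ in such a way that every quintuple $(a(x),b(y),\theta(x,y),\theta(x^+,y),\theta(x,y^+))$ is legal. ■

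**Proposition 2.** Deciding whether a frame has a tiling many-one reduces to $\mathcal{CWP}(R)$. Conversely, $\mathcal{CWP}(R)$ many-one reduces to this problem for unrestricted frames.

**Proof:** Let $x_i$ and $y_j$, for $i,j\ge0$, be the iterated successors of $x_0$ and $y_0$. Suppose $\theta$ is a tiling. By (L1), no successor has label $\vdash$ or $\mathsf{first}$. Since these labels occur, they are those of $x_0$ and $y_0$. Again by (L1), the sequence $a(x_0)a(x_1)\cdots$ has the form $\vdash s\dashv\dashv\cdots$, with no endmarkers in $s$.

By (L2), the triple of $\theta(x_i,y_j)$ consists of the centers at positions $i-1,i,i+1$ of row $j$, with $\square$ at position $-1$. By (L3), the centers in row $0$ form the initial configuration of $M$ on $s$, with each $?$ replaced by a dotted bit. By (L4), the subsequent rows are the subsequent configurations, and one of them is accepting. Therefore $s=w\#C\#\,?^n\,\square^m$, and the chosen bits $\beta$ satisfy $R(w,\beta)$ and $C(\beta)=1$. Moreover, $\beta$ determines $\theta$.

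For the first reduction, output a fixed negative instance if the labels do not have this form. Otherwise, construct in polynomial time a circuit $C'$ that, on input $\beta$, runs $M$ for $|Y|$ steps, forms the only candidate for $\theta$, and checks that it is a tiling. The frame has a tiling iff $(w,C')\in\mathcal{CWP}(R)$.

For the second reduction, take $(w,C)$. Let $X$ be a path labeled $\vdash w\#C\#\,?^n\,\square^m\dashv\dashv\dashv$, with $m$ as above. Let $Y$ be a path labeled $\mathsf{first},\mathsf{mid},\dots,\mathsf{mid},\mathsf{last}$ that is longer than the time bound of $M$. Make the last element of each path its own successor. An accepting computation gives a tiling: the loops are respected because the last column has triple $(\dashv,\dashv,\dashv)$, and the last configuration does not change. Conversely, we have seen that a tiling gives a suitable $\beta$. ■

## 6 Tilings and Inclusion Dependencies

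INDs can require that every cell has a right and an upper neighbor. They cannot require that the neighbors are unique, or that they form a grid. Separation can detect such defects.

**Example 2.** Let $\mathcal P$ be $A(x,y_1)\wedge B(x,y_2)$, and let $\mathcal N$ be $A(x,y)\wedge B(x,y)$. Suppose that $A$ and $B$ are copies of a relation $\mathit{Succ}$ in $E$, and that there are no INDs. Then some subinstance satisfies $\mathcal P$ but not $\mathcal N$ iff some element has two successors.

However, an arbitrary input need not contain the copies. If we enforce them with $\mathit{Succ}\subseteq A$ and $\mathit{Succ}\subseteq B$, then every consistent subinstance that keeps a $\mathit{Succ}$-tuple satisfies $\mathcal N$, and the test is lost. ■

We need tuples that must be present in the input, but may be absent from a subinstance. To obtain them, we let each choice of a tile for a cell require its own copy of the whole grid. If the input offers two tiles for some cell, it must contain two such copies, and a subinstance needs only one. If it never offers two tiles, the problem is easy.

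### 6.1 The specification

The set $\Sigma_0$ contains five INDs that we call the *main scan*:

$$
\begin{aligned}
\mathit{Root}&\to\exists x\,y\ \mathit{First}(x,y),\\
\mathit{First}(x,y)&\to\mathit{Node}(x,y),\\
\mathit{Node}(x,y)&\to\exists x'\,y'\,a\,b\ \mathit{Step}(x,y,x',y',a,b),\\
\mathit{Step}(x,y,x',y',a,b)&\to\mathit{Node}(x',y),\\
\mathit{Step}(x,y,x',y',a,b)&\to\mathit{Node}(x,y').
\end{aligned}
$$

It also contains

$$\mathit{Node}(x,y)\to\exists u\ \mathit{Val}(x,y,u),\qquad\mathit{Val}(x,y,u)\to\mathit{Root}^*(x,y,u),$$

and a second version of the five INDs, for predicates $\mathit{Root}^*,\mathit{First}^*,\mathit{Node}^*,\mathit{Step}^*$. These have three additional leading attributes, the *prefix*, which each of the five INDs passes on unchanged. Thus every $\mathit{Val}$-tuple starts a scan of its own.

We regard $\Lambda$, $\Omega$ and $\Delta$ as disjoint sets of constants. The instance $G$ consists of $\mathit{Root}$ and the following *table tuples*:

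- $\mathit{Col}(a)$, $\mathit{Row}(b)$ and $\mathit{Tile}(u)$, for $a\in\Lambda$, $b\in\Omega$ and $u\in\Delta$;
- $\mathit{Bad}_1(k_f,f_1),\dots,\mathit{Bad}_5(k_f,f_5)$, with a new constant $k_f$, for each illegal quintuple $f=(f_1,\dots,f_5)$.

An illegal quintuple is detected by

$$
\begin{aligned}
\mathcal N_0:\quad&\mathit{Step}(x,y,x',y',a,b)\wedge\mathit{Val}(x,y,u)\wedge\mathit{Val}(x',y,u')\wedge\mathit{Val}(x,y',u'')\\
&\wedge\mathit{Bad}_1(k,a)\wedge\mathit{Bad}_2(k,b)\wedge\mathit{Bad}_3(k,u)\wedge\mathit{Bad}_4(k,u')\wedge\mathit{Bad}_5(k,u'').
\end{aligned}
$$

The two *corner queries* are

$$\mathcal N_\vdash:\ \mathit{Step}(x,y,x',y',\vdash,\mathsf{first}),\qquad\mathcal N_\dashv:\ \mathit{Step}(x,y,x',y',\dashv,\mathsf{last}).$$

A *probe* for a predicate $A$ is a new predicate $\widehat A$, for which we add the single IND $A\subseteq\widehat A$ to $\Sigma_0$. A *test* $t$ is a pair of BCQs $\mathcal P_t,\mathcal N_t$. These two queries use the same probes, and *different tests use different probes*.

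There are five tests for each ordered pair $v,v'$ of distinct tiles. Below, $\bar\imath$ is a pair of variables. For $h=1,2$, we use two different probes for $\mathit{Step}^*$ to abbreviate

$$\mathit{Mark}_h(\bar s):=\widehat{\mathit{Step}}{}^*_h(\bar\imath,v,\bar s)\wedge\widehat{\mathit{Step}}{}^*_h(\bar\imath,v',\bar s).$$

1. *Origin.* $\mathcal P_t$ is $\widehat{\mathit{First}}{}^*(\bar\imath,v,\bar s_1)\wedge\widehat{\mathit{First}}{}^*(\bar\imath,v',\bar s_2)\wedge\widehat{\mathit{First}}(\bar s_3)$. To obtain $\mathcal N_t$, identify $\bar s_1,\bar s_2,\bar s_3$.

2. *Step.* $\mathcal P_t$ is $\widehat{\mathit{Step}}{}^*(\bar\imath,v,x,y,\bar s_1)\wedge\widehat{\mathit{Step}}{}^*(\bar\imath,v',x,y,\bar s_2)\wedge\widehat{\mathit{Step}}(x,y,\bar s_3)$. To obtain $\mathcal N_t$, identify $\bar s_1,\bar s_2,\bar s_3$.

3. *Column.* $\mathcal P_t$ is $\mathit{Mark}_1(x,y_1,x_1',y_1',a_1,b_1)\wedge\mathit{Mark}_2(x,y_2,x_2',y_2',a_2,b_2)$. To obtain $\mathcal N_t$, identify $(x_1',a_1)$ with $(x_2',a_2)$.

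4. *Row.* $\mathcal P_t$ is $\mathit{Mark}_1(x_1,y,x_1',y_1',a_1,b_1)\wedge\mathit{Mark}_2(x_2,y,x_2',y_2',a_2,b_2)$. To obtain $\mathcal N_t$, identify $(y_1',b_1)$ with $(y_2',b_2)$.

5. *Alphabet.* $\mathcal P_t$ is $\mathit{Mark}_1(x,y,x',y',a,b)\wedge\widehat{\mathit{Val}}(x,y,u)$. To obtain $\mathcal N_t$, add the atoms $\mathit{Col}(a)$, $\mathit{Row}(b)$ and $\mathit{Tile}(u)$.

Finally, with the variables of different conjuncts renamed apart, let

$$\mathcal P:=\bigwedge_t\mathcal P_t,\qquad\mathcal N:=\mathcal N_0\wedge\mathcal N_\vdash\wedge\mathcal N_\dashv\wedge\bigwedge_t\mathcal N_t.$$

No atom repeats a term, so $\mathcal T_R:=(\Sigma_0,G,\mathcal P,\mathcal N)$ is a specification. We call $\mathcal N_0$, $\mathcal N_\vdash$, $\mathcal N_\dashv$ and the $\mathcal N_t$ the *parts* of $\mathcal N$. A part is *avoidable* in $E$ if it is false in some admissible subinstance. Since the parts share no variables, an instance $E\models\Sigma_0$ belongs to $\mathcal{SEP}(\mathcal T_R)$ iff some part is avoidable.

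### 6.2 Avoidable parts

In this subsection, $E$ is any instance that contains $G$ and satisfies $\Sigma_0$ and $\mathcal P$.

A *strategy* $\sigma$ chooses, for each existential IND and each tuple of $E$ over its left predicate, a tuple of $E$ that satisfies the right side. For a match $\mu$ of $\mathcal P$ in $E$, let $F(\mu,\sigma)$ be the closure of $G\cup\mu(\mathcal P)$ under the full INDs and the choices of $\sigma$.

This subinstance is admissible. Conversely, an admissible $F$ that contains $\mu(\mathcal P)$ contains some $F(\mu,\sigma)$: let $\sigma$ choose inside $F$ for the tuples of $F$. By monotonicity, a part is avoidable iff it is false in some $F(\mu,\sigma)$.

Since $\mathcal P$ mentions only probes, and probes do not occur on the left of an IND, every $F(\mu,\sigma)$ has the following properties.

- (F1) Its table tuples are those of $G$. Its tuples over $\mathit{First},\mathit{Step},\mathit{Val},\mathit{First}^*,\mathit{Step}^*$ are all choices of $\sigma$. In particular, it has at most one $\mathit{Val}$-tuple for each pair $(x,y)$.
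- (F2) Each of its probe tuples belongs to $\mu(\mathcal P)$ or is a copy of one of its non-probe tuples. It has a non-probe tuple with prefix $(x,y,u)$ only if it contains $\mathit{Val}(x,y,u)$.
- (F3) If two of its probe tuples have prefixes $(x,y,v)$ and $(x,y,v')$, with $v\neq v'$, then at least one of them belongs to $\mu(\mathcal P)$.

Here (F3) follows from (F1) and (F2). It confines each test to the values selected by $\mu$.

**Lemma 1.** For each part other than $\mathcal N_0$, avoidability can be decided in polynomial time.

**Proof:** For a corner query, delete the tuples that match it, apply $\max_{\Sigma_0}$, and check whether the result is admissible.

Now consider $\mathcal N_t$. Let $W_\mu$ be the set of values in $G\cup\mu(\mathcal P)$. Its size is bounded independently of $E$. Every match of $\mathcal N_t$ in $F(\mu,\sigma)$ takes its values in $W_\mu$. For the variable $u$ of the alphabet test, this follows from $\mathit{Tile}(u)$ and (F1). Every other variable occurs in two probe atoms that differ only in $v$ versus $v'$, so (F3) applies.

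We claim that $\mathcal N_t$ is avoidable iff there are a match $\mu$ of $\mathcal P$ and a set $Z$ of tuples over $W_\mu$ such that $E':=\max_{\Sigma_0}(E\smallsetminus Z)$ contains $G\cup\mu(\mathcal P)$ and has no match of $\mathcal N_t$ with values in $W_\mu$.

If $F(\mu,\sigma)\not\models\mathcal N_t$, let $Z$ consist of the tuples of $E$ over $W_\mu$ that are not in $F(\mu,\sigma)$. Then $E'$ contains $F(\mu,\sigma)$ and has the same tuples over $W_\mu$, as required. Conversely, such an $E'$ contains some $F(\mu,\sigma)$. By the preceding paragraph, the latter has no match of $\mathcal N_t$ at all.

There are polynomially many $\mu$, and boundedly many $Z$ for each of them. ■

Call a pair $(x,y)$ *open* if $E$ contains $\mathit{Val}(x,y,v)$ and $\mathit{Val}(x,y,v')$ for two distinct tiles $v,v'\in\Delta$.

**Lemma 2.** For instances without open pairs, avoidability of $\mathcal N_0$ can be decided in polynomial time.

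**Proof:** For each pair that has $\mathit{Val}$-tuples, keep just one of them, preferring one whose last entry is not a tile. Call the result $E_1$. If a kept tuple ends in a tile, then it was the only $\mathit{Val}$-tuple for its pair in $E$.

Call a $\mathit{Step}$-tuple *bad* if it belongs to a match of $\mathcal N_0$ in $E_1$ whose table tuples are in $G$. Let $E_2$ be obtained from $E_1$ by deleting the bad tuples and applying $\max_{\Sigma_0}$. We claim that $\mathcal N_0$ is avoidable iff $E_2$ is admissible.

If $E_2$ is admissible, it contains some $F(\mu,\sigma)$, in which $\mathcal N_0$ is false by (F1).

Conversely, let $F(\mu,\sigma)\not\models\mathcal N_0$. This instance contains $\mathit{Val}$-tuples for the three pairs $(x,y)$, $(x',y)$ and $(x,y')$ of each of its $\mathit{Step}$-tuples. For a bad $\mathit{Step}$-tuple, these $\mathit{Val}$-tuples are unique in $E$, and they would complete a match of $\mathcal N_0$. So $F(\mu,\sigma)$ has no bad tuple. Let $\sigma'$ choose the kept $\mathit{Val}$-tuples, and agree with $\sigma$ elsewhere. Then $F(\mu,\sigma')$ lies in $E_1$ and has the same $\mathit{Step}$-tuples as $F(\mu,\sigma)$. Hence it lies in $E_2$, which is therefore admissible. ■

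**Lemma 3.** Suppose that $E$ has an open pair, and that no part other than $\mathcal N_0$ is avoidable. Then one can compute in polynomial time a frame that has a tiling iff $\mathcal N_0$ is avoidable.

**Proof:** Fix an open pair $\bar o$, with tiles $v\neq v'$. Then $E$ contains $\mathit{Root}$, $\mathit{Root}^*(\bar o,v)$ and $\mathit{Root}^*(\bar o,v')$. We compare the three scans that they start, using the tests for $v,v'$.

Notice that $E$ contains all probe copies of its tuples. Also, any match of a single $\mathcal P_t$ extends to a match $\mu$ of $\mathcal P$, and the rest of $\mu$ contributes nothing to the probes of $t$. By assumption, $F(\mu,\sigma)\models\mathcal N_t$ for every $\sigma$.

*The scans agree.* Take any tuples $\mathit{First}^*(\bar o,v,\bar s_1)$, $\mathit{First}^*(\bar o,v',\bar s_2)$ and $\mathit{First}(\bar s_3)$ of $E$. There is at least one of each kind. Let $\mu$ match the origin test to their copies. Let $\sigma$ choose the first and the third of these tuples, and also $\mathit{Val}(\bar o,v)$ if a value for $\bar o$ is required.

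By (F3), a match of $\mathcal N_t$ in $F(\mu,\sigma)$ sends $\bar\imath$ to $\bar o$. Since $\mathit{Val}(\bar o,v')\notin F(\mu,\sigma)$, the only tuple available for its second atom ends in $\bar s_2$. By the choice of $\sigma$, the only tuples available for its first and third atoms end in $\bar s_1$ and $\bar s_3$. So $\bar s_1=\bar s_2=\bar s_3$. The three tuples were arbitrary. Hence each of the three scans has exactly one origin in $E$, and it is the same pair $(x_0,y_0)$.

Next, let $(x,y)$ be a node of all three scans in $E$, and take any step from $(x,y)$ in each of them. Let $\mu$ match the step test to their copies. Let $\sigma$ choose $v$ for $\bar o$, and the given steps in the main scan and in the scan with prefix $(\bar o,v)$. Now (F3) forces a match of $\mathcal N_t$ to use $\bar o$ and $(x,y)$, and the same argument shows that the three steps coincide. So the scans have a unique, common step from $(x,y)$. The two pairs to which it leads are again nodes of all three scans.

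Let $V$ be the set of pairs reached from $(x_0,y_0)$ by the main scan in $E$. By induction, each pair in $V$ has a unique step, which is common to the three scans. The $\mathit{Step}$-tuples of every $F(\mu,\sigma)$ are exactly these steps.

*The steps form a grid.* For each of these steps $\bar s$, the formula $\mathit{Mark}_h(\bar s)$ holds in $E$ with $\bar\imath=\bar o$. If $\mu$ matches $\mathit{Mark}_h$ in this way, then by (F3) this is its only match in $F(\mu,\sigma)$.

Apply the column test to two steps with the same $x$. Since $\mathcal N_t$ holds, they agree on $x'$ and $a$. Likewise, by the row test, two steps with the same $y$ agree on $y'$ and $b$. This defines $x^+$, $a(x)$, $y^+$ and $b(y)$. The set $V$ is the closure of $(x_0,y_0)$ under $(x,y)\mapsto(x^+,y)$ and $(x,y)\mapsto(x,y^+)$. Therefore $V=X\times Y$, where $X$ and $Y$ consist of $x_0$, respectively $y_0$, and their iterated successors.

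*The grid is a frame.* Take $(x,y)\in V$ and any $\mathit{Val}(x,y,u)\in E$. Let $\mu$ match the alphabet test to this tuple and the step from $(x,y)$, and let $\sigma$ choose this tuple. Then $u$ is the only value for $(x,y)$ in the probe $\widehat{\mathit{Val}}$. Since $\mathcal N_t$ holds, (F1) gives $a(x)\in\Lambda$, $b(y)\in\Omega$ and $u\in\Delta$. The corner queries are not avoidable, so $\vdash$, $\dashv$, $\mathsf{first}$ and $\mathsf{last}$ all occur. With $\mathit{List}(x,y):=\{u\mid\mathit{Val}(x,y,u)\in E\}$, we have a frame.

Each strategy $\sigma$ selects a map $\theta$ from these lists, and every such map is selected by some strategy. By (F1), $F(\mu,\sigma)\not\models\mathcal N_0$ iff $\theta$ is a tiling. ■

### 6.3 The reductions

**Proposition 3.** $\mathcal{SEP}(\mathcal T_R)$ Turing reduces to the tiling problem for frames. Conversely, the tiling problem for unrestricted frames many-one reduces to $\mathcal{SEP}(\mathcal T_R)$.

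**Proof:** Given $E$, answer *no* unless it contains $G$ and satisfies $\Sigma_0$ and $\mathcal P$. Answer *yes* if a part other than $\mathcal N_0$ is avoidable (Lemma 1). Otherwise, the answer depends only on $\mathcal N_0$. Use Lemma 2 if there is no open pair, and Lemma 3 and the oracle if there is one.

Conversely, given an unrestricted frame, let $E$ consist of:

- $G$ and $\mathit{First}(x_0,y_0)$;
- $\mathit{Node}(x,y)$, $\mathit{Step}(x,y,x^+,y^+,a(x),b(y))$ and $\mathit{Val}(x,y,u)$, for all $x\in X$, $y\in Y$ and $u\in\Delta$;
- for each prefix in $X\times Y\times\Delta$, a starred copy of the $\mathit{Root}$-, $\mathit{First}$-, $\mathit{Node}$- and $\mathit{Step}$-tuples;
- all probe copies of these tuples.

This instance has polynomial size, and it satisfies $\Sigma_0$ and $\mathcal P$. All its scans describe the same grid, with proper labels and tiles. Hence every match of a query $\mathcal P_t$ already satisfies the identifications in $\mathcal N_t$, and the table atoms of $\mathcal N_t$ are supplied by $G$. So no $\mathcal N_t$ is avoidable. Every admissible subinstance contains all the $\mathit{Step}$-tuples, so neither corner query is avoidable. Finally, as in the last paragraph of the proof of Lemma 3, $\mathcal N_0$ is avoidable iff the frame has a tiling. ■

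This completes the proof of Theorem 1.

## 7 The Complexity of QA-Causality under INDs

We now choose particular relations $R$. As before, all tuples are endogenous.

**Theorem 2.** Assume P ≠ NP.

(a) There are a simple BCQ $\mathcal Q$ and a set $\Sigma$ of INDs such that $\mathcal{CDP}(\mathcal Q,\Sigma)$ is neither in P nor NP-hard, even under Turing reductions.

(b) Given a simple BCQ $\mathcal Q$ and a set $\Sigma$ of INDs, it is undecidable whether $\mathcal{CDP}(\mathcal Q,\Sigma)$ is in P. It is also undecidable whether it is NP-complete.

**Proof:** Let $H\subseteq\mathbb N$ be decidable in polynomial time on unary inputs. Put $R_H:=\{(w,\beta): |w|=|\beta|\in H\}$ and $L_H:=\mathcal{CWP}(R_H)$. If $H$ is finite, then $L_H$ is in P, by exhaustive search. If $H$ is cofinite, then $L_H$ is NP-complete, because a circuit can be given unused inputs.

(a) We use Ladner's delayed diagonalization [12]. Enumerate the clocked polynomial-time machines $M_0,M_1,\dots$, and the clocked polynomial-time oracle machines $O_0,O_1,\dots$. Define $H:=\{n\mid f(n)\text{ is even}\}$, where $f(0)=0$ and $f(n+1)$ is obtained as follows. Run for $n$ steps an exhaustive search, in order of length, for a string on which

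- $M_j$ disagrees with $L_H$, if $f(n)=2j$;
- $O_j$ with oracle $L_H$ disagrees with SAT, if $f(n)=2j+1$.

The search evaluates SAT and $L_H$ by brute force, asking questions about $H$ in unary. In $n$ steps it can only ask about numbers up to $n$, for which $f$ is already known. Set $f(n+1)=f(n)+1$ if the search succeeds, and $f(n+1)=f(n)$ otherwise. Then $f(n)$ is computable in time polynomial in $n$.

If $f$ stabilizes at $2j$, then $H$ is cofinite and $M_j$ decides $L_H$. If it stabilizes at $2j+1$, then $H$ is finite and SAT $\le_T L_H$. Both cases give P = NP. So $f$ is unbounded, and every search eventually succeeds. Thus $L_H$ is neither in P nor NP-hard. Apply Theorem 1 to $R_H$.

(b) Given a Turing machine $K$, let $H$ be the set of those $n$ such that $K$ halts on the empty input within $n$ steps. Compute $\mathcal Q$ and $\Sigma$ for $R_H$. If $K$ does not halt, then $H$ is empty and $\mathcal{CDP}(\mathcal Q,\Sigma)$ is in P. If it halts, then $H$ is cofinite and $\mathcal{CDP}(\mathcal Q,\Sigma)$ is NP-complete. ■

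Theorem 1 also yields examples that involve no diagonalization.

**Corollary 1.** (a) For some simple BCQ and set of INDs, $\mathcal{CDP}(\mathcal Q,\Sigma)$ is polynomial-time Turing equivalent to integer factorization.

(b) For another such pair, it can be solved in time $n^{O(\log n)}$, but it is not in P unless 3-SAT with $k$ variables can be solved in time $2^{O(\sqrt k)}$.

**Proof:** (a) Let $R(w,\beta)$ say that $\beta$ is the sorted list of prime factors of $w\geq 2$, with multiplicities, in a fixed encoding padded to a fixed polynomial length in $|w|$. This is decidable in polynomial time [1], and $\beta$ is unique. So factoring solves $\mathcal{CWP}(R)$. Conversely, the circuits that output a single input bit recover $\beta$.

(b) Let $R(w,\beta)$ say that $|\beta|\le(\log_2(|w|+1))^2$. Exhaustive search gives the upper bound, which is preserved by Turing reductions. A 3-CNF formula with $k$ variables becomes an instance of $\mathcal{CWP}(R)$ with $|w|=2^{\lceil\sqrt k\rceil}$. ■

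QA-causality is closely connected with database repairs [16], and the construction carries over to them. Here a *repair* of an instance is a maximal subinstance that satisfies the constraints [5]. A *denial constraint* is the negation of a BCQ.

**Corollary 2.** For every polynomial-time decidable $R$, there are a BCQ, a set of INDs and one denial constraint such that deciding whether the BCQ holds in some repair is polynomial-time Turing equivalent to $\mathcal{CWP}(R)$. The BCQ and the denial constraint may contain constants and self-joins.

**Proof:** Take the constraints $\Sigma_0\cup\{\neg\mathcal N\}$ and the query $\mathcal P\wedge\bigwedge G$ from $\mathcal T_R$. Every consistent subinstance extends to a repair. So the query holds in some repair of $E$ iff it holds in some consistent subinstance, i.e. iff $\max_{\Sigma_0}(E)\in\mathcal{SEP}(\mathcal T_R)$. Apply Propositions 2 and 3. ■

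Two features of Theorem 1 are unlikely to be removable: its INDs are cyclic, and it concerns witness problems instead of arbitrary languages in NP. A set of INDs is *acyclic* if the graph with an edge from the left to the right predicate of each IND is acyclic.

**Proposition 4.** Let $\mathcal Q$ be a BCQ and $\Sigma$ a set of INDs, with all tuples endogenous.

(a) If $\Sigma$ is acyclic, then $\mathcal{CDP}(\mathcal Q,\Sigma)$ is in P.

(b) A context for a cause can be computed in polynomial time with an oracle for $\mathcal{CDP}(\mathcal Q,\Sigma)$.

**Proof:** (a) Let $S$ be a context for $\tau$. In $S\cup\{\tau\}$, choose a match of $\mathcal Q$, and one tuple for each IND that applies to $\tau$. Remove $\tau$ from this set. Close the remainder under $\Sigma$ inside $S$, adding one tuple per requirement. The result is a context, and by acyclicity its size is bounded in terms of $\mathcal Q$ and $\Sigma$. So it suffices to try all subinstances of bounded size.

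(b) Go through the tuples $\tau'\ne\tau$, and replace $D$ by $\max_\Sigma(D\smallsetminus\{\tau'\})$ whenever $\tau$ remains a cause in the latter. This happens exactly when some context in the current instance omits $\tau'$. At the end, every remaining $\tau'$ belongs to every remaining context, so $D\smallsetminus\{\tau\}$ is a context. ■

Part (a) does not conflict with the hardness result in [17], whose reduction needs the tuples that record the other query answers to be kept in the instance.

By part (b), if $L\le_m\mathcal{CDP}(\mathcal Q,\Sigma)\le_T L$, then $L$ has NP-witnesses that can be found in polynomial time with an oracle for $L$. Bellare and Goldwasser [2] proved that some language in NP has no such witnesses, provided that deterministic and nondeterministic double-exponential time differ. Under that assumption, $\mathcal{CWP}(R)$ cannot be replaced in Theorem 1 by an arbitrary language in NP.

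## 8 Conclusions

Without constraints, causes for a conjunctive query can always be recognized in polynomial time. With inclusion dependencies alone, and even without self-joins, recognizing them can have the complexity of any constrained witness problem. Unless P = NP, there is then no dichotomy, and no decidable condition captures exactly the tractable cases. The same follows when each relation is declared endogenous or exogenous as part of the query, since declaring them all endogenous is one of the cases to be classified.

Our proof does not cover the variant in which the input may declare arbitrary individual tuples exogenous. Such tuples can make all the tests of Section 6 unavoidable on an ill-formed instance. Whether that variant has a dichotomy remains open. So does the case of unary INDs, since our construction uses dependencies on many attributes.
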